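\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}
\renewcommand\P{\mathbb P}
\newcommand\E{\mathbb E}
\newcommand\dd{\,\mathrm d}
\newcommand\bU{\overline U}
\newcommand\cX{\mathcal X}
\newcommand\cB{\mathcal B}
\newcommand\eps{\varepsilon}
\newcommand\euler[2]{\genfrac{<}{>}{0pt}{}{#1}{#2}}

\title[Lighter-than-Eulerian tails]
{Lighter-than-Eulerian tails for better-than-average variables, or:
How rare can a lopsided ballot be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Take $n$ i.i.d.\ random variables with a continuous distribution, and count
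those above their mean. For uniform variables the count is Eulerian, by a
theorem of Janson and Smith. For each fixed $k\ge1$, we find the exact
asymptotics as $n\to\infty$ of the infimum, over all continuous distributions,
of the probability that the count is at most $k$ or at least $n-k$. It is
$(\log4)^{-n+o(n)}$ times the Eulerian value. For $1\le k=o(n)$ we determine
the trade-off between the two tails on the exponential scale: they can be
reduced from their Eulerian values by factors $(\alpha+o(1))^n$ and
$(\beta+o(1))^n$ if and only if
$(\alpha+\beta)^{\alpha+\beta}\ge e\alpha^\alpha\beta^\beta$.
In the case of equality, the distributions that achieve this have a unique
limit shape.
\end{abstract}

\maketitle

\section{Introduction}\label{Sintro}

Let $U_1,\dots,U_n$, $n\ge2$, be i.i.d.\ real random variables with a
continuous (i.e., atomless) distribution $F$. Write $\bU$ for their mean, and
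put
\begin{equation}
 W_n:=\#\{i\le n:U_i>\bU\}.
\end{equation}
Janson and Smith \cite{JS} proved that $W_n$ has an Eulerian distribution when
$F$ is uniform. In that case, both $\P(W_n\le k)$ and $\P(W_n\ge n-k)$ equal
\begin{equation}
 E_{n,k}:=\frac1{(n-1)!}\sum_{j=0}^{k-1}\euler{n-1}{j}.
\end{equation}
These tails are very light. For example, $E_{n,1}=1/(n-1)!$, whereas
$\P(W_n=1)=n^{-n/2}e^{O(n)}$ for normal variables \cite{David63}.

One tail alone can be made arbitrarily small by skewing $F$. (If
$U_i=-e^{tX_i}$ with $X_i$ uniform, then $\P(W_n=n-1)\to1$ as $t\to\infty$.)
Can both tails be lighter than the Eulerian ones, and if so, by how much?

Our main result answers this, including the constant factor. Define
\begin{equation}\label{KJ}
 K(\theta):=e+\frac{e^{-\theta}}{\theta},\qquad
 J:=\int_1^2\log K(\theta)\,\frac{\dd\theta}{\theta},\qquad
 \gamma:=\exp\Bigl(\frac{J+1-e}{\log2}-1\Bigr).
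\end{equation}
Numerically, $\gamma\approx0.0896$.

\begin{theorem}\label{T1}
Fix $k\ge1$. Then, as $n\to\infty$,
\begin{equation}\label{t1}
 \inf_F\,\P\bigl(W_n\le k\text{ or }W_n\ge n-k\bigr)
 \sim\frac{\gamma^k}{k!\,(n-k-2)!}\Bigl(\frac{k}{\log4}\Bigr)^{n-1},
\end{equation}
where the infimum is over all continuous distributions $F$ on $\mathbb R$.
\end{theorem}

Thus the Eulerian value $2/(n-1)!$ of $\P(W_n\in\{1,n-1\})$ can be lowered to
$(\gamma+o(1))(\log4)^{1-n}/(n-3)!$, and no further. No moment or smoothness
condition is imposed on $F$, and $F$ may depend on $n$.

On the exponential scale we can treat the two tails separately, let $k$ grow,
and identify the extremal distributions. For $\alpha,\beta>0$, let
\begin{equation}
 f_{\alpha,\beta}(x):=\min\Bigl(\frac{\alpha}{1-x},\frac{\beta}{x}\Bigr),
 \qquad 0<x<1.
\end{equation}

\begin{theorem}\label{T2}
Fix $\alpha,\beta>0$, and let $n\to\infty$ through any infinite set of
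integers, with $1\le k=k(n)=o(n)$.
\begin{enumerate}
\item[(i)] There are continuous distributions $F=F_n$ such that
\begin{equation}\label{t2a}
\begin{aligned}
 \P(W_n\le k)&\le(\alpha+o(1))^nE_{n,k},\\
 \P(W_n\ge n-k)&\le(\beta+o(1))^nE_{n,k},
\end{aligned}
\end{equation}
if and only if
\begin{equation}\label{t2b}
 (\alpha+\beta)^{\alpha+\beta}\ge e\,\alpha^\alpha\beta^\beta.
\end{equation}
When \eqref{t2b} holds, one may use for all $n$ the distribution with density
proportional to $f_{\alpha,\beta}$.
\item[(ii)] If equality holds in \eqref{t2b}, then $f_{\alpha,\beta}$ is a
probability density. Moreover, every sequence $F_n$ satisfying \eqref{t2a}
converges weakly to the distribution with this density, after suitable
increasing affine changes of variable (depending on $n$).
\end{enumerate}
\end{theorem}

For $\alpha=\beta$, condition \eqref{t2b} says $\alpha\ge1/\log4$. Hence the
infimum in \eqref{t1} is $(\log4)^{-n+o(n)}E_{n,k}$ whenever $1\le k=o(n)$.
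Rescaled to $[-1,1]$, the limit shape of the near-minimizers has density
\begin{equation}\label{fstar}
 \frac{1}{(1+|x|)\log4},\qquad |x|<1.
\end{equation}

\begin{remark}
The constant $\gamma$ comes from features that disappear in this limit. The
distributions used to attain \eqref{t1} have a narrow spike of mass of order
$1/n$ at each end of the support, next to a gap of length of order $1/n$. In
between, the density is \eqref{fstar} multiplied by a non-constant factor
$1+O(1/n)$.
\end{remark}

\begin{remark}
For normal variables, finding the law of $W_n$ is known as Youden's demon
problem; see David \cite{David62,David63} for asymptotics, Kuchelmeister
\cite{Kuch} and Kabluchko and Panzo \cite{KP} for exact formulas, and Chan et
al.\ \cite{CKNTW} for ultra log-concavity. Frick, Newman and Pegden \cite{FNP}
showed that it is equivalent to a Gaussian version of Sylvester's four point
problem. Theorem~\ref{T1} may be seen as a counterpart for Youden's problem of
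Blaschke's extremal theorem \cite{Blaschke} for Sylvester's.

Optimizing the probability of linear inequalities over all i.i.d.\ laws has
been studied by Alon and Yuster \cite{AY}, and in general by Bellec and Fritz
\cite{BF}, who reduce it to a limit of finite problems and treat examples with
three and four variables. We know of no earlier distribution-free lower bound
for the probability in \eqref{t1}, and the results above seem to be new.
\end{remark}

The proofs are in Section~\ref{Spf}. They use the classical change of measure
from large deviation theory, through a lemma given in Appendix~\ref{App}.
Section~\ref{Svote} interprets the results for approval voting.

\section{Preliminaries}\label{Sprel}

Throughout, $n$ is large, $1\le k=o(n)$, and
\begin{equation}
 m:=n-k-1,\qquad h:=\frac km,\qquad c_n:=\frac{n!}{m!\,k!}.
\end{equation}
We also use the auxiliary parameters
\begin{equation}\label{par}
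 \eta:=\frac1{\log m},\quad \rho:=e^{1+\eta},\quad \ell:=\log^2m,\quad
 \omega:=\log^7m,\quad \delta:=\frac\omega m.
\end{equation}
Lebesgue measure, in any dimension, is denoted by $|\cdot|$.

As in \cite[Lemma 3.1]{JS}, we start by expressing the event through the
order statistics $U_{(1)}\le\dots\le U_{(n)}$:
\begin{equation}\label{event}
 W_n\le k\iff U_{(m+1)}\le\bU\iff
 \sum_{i\le m}\bigl(U_{(m+1)}-U_{(i)}\bigr)
 \le\sum_{j>m+1}\bigl(U_{(j)}-U_{(m+1)}\bigr).
\end{equation}
Suppose that the $U_i$ have law $\nu/\|\nu\|$, where $\nu$ is a finite measure
of total mass $\|\nu\|$, possibly with atoms. Summing over the $c_n$ choices
of the indices in \eqref{event} gives
\begin{equation}\label{int}
 \P(W_n\le k)\le c_n\|\nu\|^{-n}\int H(x)\dd\nu(x),
\end{equation}
where $H(x)$ is the $\nu^{\otimes(m+k)}$-measure of the set of
$(y_1,\dots,y_m,z_1,\dots,z_k)$ with
\begin{equation}\label{H}
 y_i\le x\le z_j\ \text{ for all }i,j,\qquad
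 \sum_i(x-y_i)\le\sum_j(z_j-x).
\end{equation}
There is equality in \eqref{int} if $\nu$ has no atoms.

For lower bounds we use quantiles. Let $F$ be continuous, and let $N>\rho$ and
$\sigma>0$ be parameters. We may write $U_i=Q(X_i)$, where the $X_i$ are
uniform on $(-\sigma,N+\sigma)$ and $Q$ is strictly increasing. An increasing
affine map does not change $W_n$, so we normalize by
\begin{equation}\label{norm}
 Q(0)=0,\qquad Q(N)=1.
\end{equation}
For $0<v<u<N$, define
\begin{equation}
 \varphi_u(v):=\frac{Q(u)-Q(v)}{h(1-Q(u))},\qquad
 V_u(r):=\Bigl|\Bigl\{(v_i)\in(0,u)^m:\sum_i\varphi_u(v_i)\le r\Bigr\}\Bigr|.
\end{equation}
Divide the last inequality in \eqref{H} by $h(1-Q(u))$, where $x=Q(u)$. The
equality case of \eqref{int} then yields
\begin{equation}\label{low}
 \P(W_n\le k)\ge\frac{c_n}{(N+2\sigma)^n}\int_0^N\!\int_{(u,N+\sigma)^k}
 V_u\Bigl(m-\sum_{j=1}^k\frac{1-Q(z_j)}{h(1-Q(u))}\Bigr)\dd z\dd u.
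\end{equation}

Next we smooth $Q$. For $u\ge\rho$, consider the probability density
\begin{equation}\label{g}
 g_u(v):=\begin{cases}
 e^{\rho-u}/\rho,&0<v\le\rho,\\
 e^{v-u},&\rho<v<u.
 \end{cases}
\end{equation}
For $\rho\le u<N$, put
\begin{gather}
 A(u):=\int_0^uQ(v)g_u(v)\dd v,\qquad
 \mu(u):=\int_0^u\varphi_u(v)g_u(v)\dd v,\\
 L(u):=-h^{-1}\log(1-A(u)),\qquad
 \Lambda(u):=-h^{-1}\log(1-Q(u)).
\end{gather}
Then $0\le A\le Q$, the function $A$ is absolutely continuous with $A'=Q-A$
a.e., and $1-A=(1-Q)(1+h\mu)$. Consequently,
\begin{equation}\label{Lmu}
 L'=\frac{\mu}{1+h\mu}\ge0\ \text{ a.e.},\qquad
 \Lambda=L+h^{-1}\log(1+h\mu)\ge L\ge0.
\end{equation}
The next lemma shows that a light tail forces $L$ to grow at almost unit speed.

\begin{lemma}\label{Lgrow}
Let $\cX:=\{u\in[\rho,N):\mu(u)<1-\delta\}$. Then $L'\ge1-\delta-h$ a.e.\
outside $\cX$. If $m$ exceeds an absolute constant, then
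\begin{equation}\label{X}
 |\cX|\le\P(W_n\le k)\,\frac{(N+2\sigma)^n}{c_n\sigma^k}\,e^{-m-\ell}.
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from \eqref{Lmu}. For the second, restrict \eqref{low}
to $u\in\cX$ and $z\in(N,N+\sigma)^k$. There $Q(z_j)\ge1$, so the integrand is
at least $V_u(m)$, which is at least $e^{m+\ell}$ by Lemma~\ref{LA}(i).
\end{proof}

Replacing $U_i$ by $1-U_i$ replaces $W_n$ by $n-W_n$ a.s., and $Q$ by
$\widehat Q(u):=1-Q(N-u)$. Objects defined from $\widehat Q$ will carry a hat.

\section{Proofs}\label{Spf}

We begin with Theorem~\ref{T2}, whose proof is much shorter.

\subsection{The exponential scale}

\begin{lemma}\label{Lup}
If $F$ has a density $f$ on $(0,1)$ with $f(x)\le\alpha/(1-x)$, then
$\P(W_n\le k)\le(\alpha ek/n)^ne^{o(n)}$.
\end{lemma}

\begin{proof}
In \eqref{H}, the vector $(x-y_i)_{i\le m}$ lies in a simplex of volume
$(k(1-x))^m/m!$, and $f(y_i)\le\alpha/(1-x)$. Thus
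$H(x)\le(\alpha k)^m/m!=(\alpha ek/n)^ne^{o(n)}$. Since
$c_n=(n-k)\binom nk=e^{o(n)}$, the result follows from \eqref{int}.
\end{proof}

Given continuous distributions $F_n$, let $q_n$ be their quantile functions,
normalized affinely so that $q_n(h)=0$ and $q_n(1-h)=1$. By Helly's theorem,
every subsequence has a further subsequence along which $q_n\to q$ at the
continuity points of some right-continuous nondecreasing $q:(0,1)\to[0,1]$.

\begin{lemma}\label{Lq}
Suppose that, along a subsequence, $q_n\to q$ in this sense and
$\P(W_n\le k)\le(\alpha+o(1))^n(ek/n)^n$. Then $(1-q(p))e^{p/\alpha}$ is
nonincreasing in $p$ and at most $1$.
\end{lemma}

\begin{proof}
Fix $a>\alpha$, and choose $\sigma:=1/a$ and $N+2\sigma:=1/(ah)$ in
Section~\ref{Sprel}. Then $Q(u)=q_n(h+ahu)$ satisfies \eqref{norm}, and
\eqref{X} gives $|\cX|\le(\alpha/a+o(1))^n\to0$.

Let $p$ be a continuity point of $q$, and put $u_p:=(p-h)/(ah)$. With
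$t:=h^{-1/2}$, we have for large $n$
\[
 (1-e^{-t})Q(u_p-t)\le A(u_p)\le Q(u_p),
\]
so $A(u_p)\to q(p)$. If $p<p'$ are continuity points, Lemma~\ref{Lgrow} gives
$h(L(u_{p'})-L(u_p))\ge(p'-p)/a-o(1)$, and hence
\[
 1-q(p')\le(1-q(p))\,e^{-(p'-p)/a}.
\]
Letting $a\downarrow\alpha$ and using right-continuity proves the
monotonicity. The bound follows by letting $p\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
First note that
\begin{equation}\label{Enk}
 E_{n,k}=(ek/n)^ne^{o(n)}.
\end{equation}
Indeed, Lemma~\ref{Lup} with $\alpha=1$ gives the upper bound. If the lower
bound failed, then Lemma~\ref{Lq} for the uniform distribution would give
$1-p\le e^{-p/\alpha}$ for some $\alpha<1$, which is false for small $p$.

Put
\[
 p_0:=\alpha\log\frac{\alpha+\beta}{\alpha},\qquad
 p_1:=\beta\log\frac{\alpha+\beta}{\beta}.
\]
Then $\int_0^1f_{\alpha,\beta}=p_0+p_1$, and \eqref{t2b} says that
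$p_0+p_1\ge1$. In this case, Lemma~\ref{Lup} applies to the density
$f_{\alpha,\beta}/(p_0+p_1)$, and also, with $\beta$ in place of $\alpha$, to
its reflection. Together with \eqref{Enk}, this proves \eqref{t2a}.

Conversely, assume \eqref{t2a}, and let $q$ be a subsequential limit of $q_n$.
By \eqref{Enk}, Lemma~\ref{Lq} and reflection,
\begin{equation}\label{two}
 (1-q(p))e^{p/\alpha}\le1,\qquad q(p)e^{(1-p)/\beta}\le1,
\end{equation}
where the first function is nonincreasing and the second is nondecreasing. If
$p_0+p_1<1$, take $p\in(p_0,1-p_1)$. Then \eqref{two} gives
$1-q(p)<\alpha/(\alpha+\beta)$ and $q(p)<\beta/(\alpha+\beta)$, which is
impossible. This proves (i).

If $p_0+p_1=1$, the same calculation shows that both inequalities in
\eqref{two} are equalities at $p=p_0$. By monotonicity,
$q(p)=1-e^{-p/\alpha}$ for $p\le p_0$ and $q(p)=e^{-(1-p)/\beta}$ for
$p\ge p_0$. This is the quantile function of $f_{\alpha,\beta}$. Every
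subsequential limit is thus the same, which proves (ii).
\end{proof}

\subsection{The lower bound in Theorem~\ref{T1}}

From now on $k$ is fixed, constants may depend on $k$, and
\begin{equation}
 N:=h^{-1}\log4.
\end{equation}
Since $c_n\sim m^{k+1}/k!$, the right-hand side of \eqref{t1} is asymptotic to
\begin{equation}\label{target}
 \gamma^k\,c_nN^{1-n}\,\frac{m^m}{m!}.
\end{equation}
We may assume that the probability in \eqref{t1} is at most twice
\eqref{target}. All estimates below are uniform over such $F$, and they hold
also with hats. Take $\sigma:=1/m$, so that $(N+2\sigma)^n\sim N^n$.

\smallskip\noindent\emph{Step 1: the growth of $L$.}
Lemma~\ref{Lgrow} gives $|\cX|=O(m^{k+1}e^{-\ell})=o(1)$, and $L'\ge1-2\delta$
a.e.\ outside $\cX$. Therefore
\begin{equation}\label{grow}
 L(u')-L(u)\ge(1-2\delta)(u'-u)-o(1),\qquad\rho\le u\le u'<N.
\end{equation}
In particular, $\Lambda(u)\ge L(u)\ge u-O(\omega)$.

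Choose $u_0$ within distance $1$ of $N/2$ such that $u_0\notin\cX$ and
$\hat u_0:=N-u_0\notin\widehat\cX$. Both $1-Q(u_0)=e^{-h\Lambda(u_0)}$ and
$Q(u_0)=e^{-h\widehat\Lambda(\hat u_0)}$ are at most $\frac12+O(h\omega)$.
Hence $Q(u_0)=\frac12+O(h\omega)$, and
\[
 \Lambda(u_0)+\widehat\Lambda(\hat u_0)
 =-h^{-1}\log\bigl(Q(u_0)(1-Q(u_0))\bigr)=N+O(h\omega^2).
\]
By \eqref{Lmu}, $\Lambda-L\ge1-o(1)$ outside $\cX$. Consequently,
\begin{equation}\label{mid}
 L(u_0)+\widehat L(\hat u_0)\le N-2+o(1).
\end{equation}
It follows that $L(u_0)\le u_0+O(\omega)$. Using \eqref{grow} again, and the
bound $\int_\rho^{u_0}(1-L')_+=O(\omega)$, we obtain
\begin{equation}\label{reg}
 L(u)=u+O(\omega)\ \text{ on }[\rho,u_0],\qquad
 \int_\rho^{u_0}|L'-1|=O(\omega).
\end{equation}
Define $\kappa:=L(\ell)-\ell+\rho$, and note that $\kappa=O(\omega)$. Then
\eqref{mid} can be written
\begin{equation}\label{budget}
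 \int_\ell^{u_0}(1-L')+\int_\ell^{\hat u_0}(1-\widehat L')
 \ge\kappa+\hat\kappa+2-2e-o(1).
\end{equation}

\smallskip\noindent\emph{Step 2: the ends of the distribution.}
Put $Y:=Q/h$ on $(0,\ell)$. Since $A\le hL$ and
$A(\ell+1)\ge(1-e^{-1})Q(\ell)$, we see from \eqref{reg} that $Y=O(\omega)$.
We claim that, uniformly for $\theta\in[1,3]$,
\begin{equation}\label{edge}
 \int_0^\ell e^{-\theta Y(t)}\dd t\ge(1-o(1))\,e^{-\theta\kappa}K(\theta).
\end{equation}
By \eqref{grow} and $A\le hL$, there is a number $\kappa'=\kappa+o(1)$ such that
\[
 B(t):=A(t)/h-(t-\rho)-\kappa'\le0,\qquad\rho\le t\le\ell.
\]
Let $Y_*(t):=0$ for $t\le\rho$ and $Y_*(t):=t-\rho+1$ for $t>\rho$, and put
$D:=Y-Y_*-\kappa'$. Then $\int_0^\rho D=\rho B(\rho)$, and $D=B+B'$ a.e.\ on
$(\rho,\ell)$. An integration by parts yields
\[
 \int_0^\ell e^{-\theta Y_*}D
 =(\rho-e^{-\theta})B(\rho)+e^{-\theta Y_*(\ell)}B(\ell)
 +(1+\theta)\int_\rho^\ell e^{-\theta Y_*}B\le0.
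\]
Since $e^{-\theta D}\ge1-\theta D$, we conclude that
\[
 \int_0^\ell e^{-\theta Y}\ge e^{-\theta\kappa'}\int_0^\ell e^{-\theta Y_*}
 =e^{-\theta\kappa'}\bigl(K(\theta)+o(1)\bigr),
\]
which proves \eqref{edge}.

\smallskip\noindent\emph{Step 3: $\varphi_u$ is nearly linear for most $u$.}
On $[\rho,u_0]$ we have $Q\le2/3$. Thus $1+h\mu\le3$ and
$0\le\varphi_u\le2/h$ there. By \eqref{Lmu}, $|\mu-1|\le3|L'-1|+3hL'$ a.e., so
\eqref{reg} gives $\int_\rho^{u_0}|\mu-1|=O(\omega)$.

Let $t_0:=\ell-\rho$. For $\ell\le u\le u_0$ and $0\le s\le t_0$, put
$\Delta_u(s):=\Lambda(u)-\Lambda(u-s)-s$. By \eqref{Lmu},
\[
 |\Delta_u(s)|\le\int_{u-s}^u|L'-1|+|\mu(u)-1|+|\mu(u-s)-1|,
\]
whence $\int_\ell^{u_0}\int_0^{t_0}|\Delta_u(s)|\dd s\dd u=O(\omega\ell^2)$.
Let $G$ be the set of $u\in[\ell,u_0]$ such that
\begin{equation}\label{good}
 |\mu(u)-1|\le m^{-4/5},\qquad\int_0^{t_0}|\Delta_u(s)|\dd s\le m^{-4/5}.
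\end{equation}
By Markov's inequality, $|[\ell,u_0]\setminus G|=O(m^{9/10})$.

Let $u\in G$. The function $s+\Delta_u(s)$ is nonnegative and nondecreasing.
Hence, if $|\Delta_u(s)|=c$ for some $s\le t_0-1$, then the integral in
\eqref{good} is at least $\frac12\min(c,1)^2$. It follows that
$|\Delta_u|\le2m^{-2/5}$ on $[0,t_0-1]$, and that
$\int_0^{t_0-1}\Delta_u^2\le2m^{-6/5}$. On the same interval,
\[
 \varphi_u(u-s)=h^{-1}\bigl(e^{h(s+\Delta_u(s))}-1\bigr)
 =s+\Delta_u(s)+O(h\ell^2).
\]
Let $(\xi,v)$ be the pair defined in Appendix~\ref{App}. Since
$\varphi_u\le2/h$, the event $\{\xi>t_0-1\}$ contributes
$O(m^2e^{-\ell})$ to $\E(\varphi_u(v)-\xi)^2$. Altogether,
\begin{equation}\label{L2}
 \E\bigl(\varphi_u(v)-\xi\bigr)^2=O(m^{-6/5}),\qquad u\in G.
\end{equation}

\smallskip\noindent\emph{Step 4: averaging.}
Let $u\in G$ and $\theta:=1/(1-Q(u))\in[1,3]$. In \eqref{low}, restrict to
$z_j=N-t_j$ with $0<t_j<\ell$. The argument of $V_u$ is then
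$r=m-\theta\sum_j\widehat Y(t_j)$, and $|r-m\mu(u)|\le m^{1/5}+O(\omega)$. By
\eqref{L2}, Lemma~\ref{LA}(ii) applies. Together with \eqref{edge} for
$\widehat Y$, it shows that the inner integral in \eqref{low} is at least
\begin{equation}\label{inner}
 (1-o(1))\frac{m^m}{m!}\,e^{m(1-\mu(u))}
 \bigl(e^{-\theta\hat\kappa}K(\theta)\bigr)^k.
\end{equation}
By \eqref{Lmu}, \eqref{reg} and \eqref{good}, we have for a.e.\ $u\in G$
\[
 m(1-\mu(u))=m(1-L'(u))-k+o(1),\qquad
 \theta=e^{h\Lambda(u)}=e^{hu}+O(h\omega).
\]
Hence \eqref{inner} equals $\frac{m^m}{m!}e^{\Psi(u)+o(1)}$, where
\[
 \Psi(u):=m(1-L'(u))-k-k\hat\kappa e^{hu}+k\log K(e^{hu}).
\]

We now integrate $\Psi$ over $G$. Since $1-L'\le2\delta$ outside $\cX$, and
$1-L'\le1$ on $\cX$, the integral of $m(1-L')$ over $[\ell,u_0]\setminus G$ is
at most $O(\omega m^{9/10})+m|\cX|=o(m)$. The other terms of $\Psi$ are
$O(\omega)$, so for them we may replace $G$ by $[0,N/2]$ at a cost $o(m)$.
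Using $e^{hN/2}=2$ and $k/h=m$, we find
\[
 \int_G\Psi\ge m\int_\ell^{u_0}(1-L')-\frac{kN}2-m\hat\kappa+mJ-o(m).
\]
Add the same inequality with hats, and apply \eqref{budget}. The terms with
$\kappa$ and $\hat\kappa$ cancel, leaving
\[
 \int_G\Psi+\int_{\widehat G}\widehat\Psi
 \ge2m(J+1-e)-kN-o(m)=N\bigl(k\log\gamma-o(1)\bigr).
\]
Since $|G|+|\widehat G|\sim N$, Jensen's inequality gives
\[
 \int_Ge^\Psi+\int_{\widehat G}e^{\widehat\Psi}\ge(1-o(1))N\gamma^k.
\]
The events $\{W_n\le k\}$ and $\{W_n\ge n-k\}$ are disjoint. By \eqref{low}
and its reflection, the probability of their union is therefore at least
$1-o(1)$ times \eqref{target}. \qed

\subsection{The upper bound in Theorem~\ref{T1}}

We first allow atoms. Let $\theta(x):=1/\max(x,1-x)$. Let $\nu$ be the
symmetric measure on $[0,1]$ consisting of atoms of mass $e^{1-1/\sqrt m}$ at
$0$ and $1$, and the density
\begin{equation}
 w(x):=h^{-1}\theta(x)K(\theta(x))^{-h},\qquad h\le x\le1-h.
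\end{equation}
Note that $K$ is decreasing and $K>1$, so $w\le2/h$. The total mass is
\[
 \|\nu\|=2e+o(1)+\frac2h\int_{1/(1-h)}^2K(\theta)^{-h}\frac{\dd\theta}\theta
 =N+2(e-1-J)+o(1).
\]
Since $n/N\to k/\log4$, this gives
\begin{equation}\label{mass}
 \|\nu\|^{-n}\sim N^{-n}(e\gamma)^k.
\end{equation}
We will show that
\begin{equation}\label{Hint}
 \int H\dd\nu\le(1+o(1))\,\frac N2\,e^{-k}\,\frac{m^m}{m!}.
\end{equation}
The right-hand side is of order $e^m\sqrt m$, so contributions $O(\ell e^m)$
may be ignored.

If $x\in\{0,1\}$, then \eqref{H} forces $y_i=x$ for all $i$. Thus
$H(x)\le e^{m-\sqrt m}\|\nu\|^k=o(e^m)$.

For $h\le x\le1-h$, put $\lambda:=1/(h(1-x))\ge1/h$. The last inequality in
\eqref{H} is
\begin{equation}\label{H2}
 \sum_i\lambda(x-y_i)\le r:=m-\sum_j\lambda(1-z_j).
\end{equation}
Bounding its indicator by $\exp\bigl(r-\sum_i\lambda(x-y_i)\bigr)$, we get
\begin{equation}\label{cher}
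 H(x)\le e^m\Phi_-^m\Phi_+^k,
\end{equation}
where
\[
 \Phi_-:=\int_{[0,x]}e^{-\lambda(x-y)}\dd\nu(y),\qquad
 \Phi_+:=\int_{[0,1]}e^{-\lambda(1-z)}\dd\nu(z)\le2e+2.
\]
Since $w\le\lambda$ on $[h,x]$ and $\lambda h\ge1$,
\[
 \Phi_-\le e^{1-\lambda x}+1-e^{-\lambda(x-h)}\le1.
\]
Hence the interval $[h,h\ell]$ contributes $O(\ell e^m)$ to \eqref{Hint}. For
$x\ge1/2$, we use instead $\Phi_-\le2(1-x)+e^{1-1/h}$, which gives
$\Phi_-^m=O(e^{m(1-2x)})$. Thus $[1/2,1-h]$ contributes $O(e^m)$.

It remains to treat $h\ell\le x\le1/2$. Write $\theta:=\theta(x)=\lambda h$.
The substitution $z=1-ht$ shows that, uniformly in $x$,
\begin{equation}\label{Phi}
 \Phi_+=e+\int_1^\infty e^{-\theta t}\dd t+o(1)=K(\theta)+o(1).
\end{equation}
As in \eqref{cher}, the configurations with some $y_i=0$ contribute only
$O(me^{m-\ell})$ to $H(x)$. For the others, put $s_i:=\lambda(x-y_i)$. We have
$1-y_i=(1-x)(1+hs_i)$ and $\theta(y_i)\le\theta$, so the density of $\nu$ in
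the variable $s_i$ is at most $K(\theta)^{-h}/(1+hs_i)$. For given $z_j$ with
$r>0$, the measure of the corresponding set of $(y_i)$ is thus at most
\[
 K(\theta)^{-k}\,\frac{r^m}{m!}\,\E\prod_{i=1}^m\frac1{1+hs_i},
\]
where now $(s_i)$ is uniform on the simplex $\{s_i\ge0,\ \sum_is_i\le r\}$.

The expectation is at most $1$. It tends to $e^{-k}$ uniformly for
$m-\sqrt m\le r\le m$, because then $\sum_is_i/m\to1$ and $\max_is_i/m\to0$ in
probability. Moreover, $r^m\le m^me^{r-m}$, so the $(z_j)$ with $r<m-\sqrt m$
contribute at most $e^{-\sqrt m}\|\nu\|^km^m/m!$. Integrating over the $z_j$
and using \eqref{Phi}, we obtain
\[
 H(x)\le(e^{-k}+o(1))\,\frac{m^m}{m!}\,K(\theta)^{-k}\Phi_+^k
 =(e^{-k}+o(1))\,\frac{m^m}{m!}.
\]
Since $\nu[h\ell,\frac12]\le\|\nu\|/2\sim N/2$, this proves \eqref{Hint}.

By \eqref{int}, \eqref{mass}, \eqref{Hint} and symmetry, the event
\begin{equation}\label{closed}
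 \{U_{(n-k)}\le\bU\}\cup\{U_{(k+1)}\ge\bU\}
\end{equation}
has probability at most $1+o(1)$ times \eqref{target} when the $U_i$ have law
$\nu/\|\nu\|$. Finally, add independent uniform variables on $(0,\eps)$ to the
$U_i$. Their law becomes continuous, and \eqref{closed} is then a.s.\ the
event in \eqref{t1}. The set \eqref{closed} is closed in $\mathbb R^n$, so for
each $n$ the $\limsup$ of its probability as $\eps\to0$ is at most its
probability for $\eps=0$. This completes the proof of Theorem~\ref{T1}. \qed

\section{Interpretation in voting theory}\label{Svote}

In the model of approval voting in \cite[Section 4]{JS}, a voter who knows
nothing about the other voters approves exactly the candidates whose utilities
are above her average. If the utilities are i.i.d.\ and continuous, her ballot
has $W_n$ names. Call the ballot \emph{lopsided} if it approves one candidate
or all but one. Theorem~\ref{T1} says that, whatever the distribution of the
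utilities, a lopsided ballot has probability at least
\[
 (\gamma-o(1))\,\frac{(\log4)^{1-n}}{(n-3)!}
\]
as the number $n$ of candidates tends to infinity, and that this is best
possible. By conditioning, the bound remains true if the voter first chooses a
continuous distribution $F$ at random.

\begin{example}
Theorem~\ref{T2} gives the price of suppressing one kind of lopsided ballot.
Suppose that approving a single candidate is made rarer than in the uniform
model by a factor $(\alpha+o(1))^n$. With $t:=\beta/\alpha$, equality in
\eqref{t2b} reads
\[
 \log(1+t)+t\log(1+1/t)=1/\alpha.
\]
Hence the best factor $(\beta+o(1))^n$ for approving all but one candidate
satisfies $\beta\sim\alpha e^{1/\alpha-1}$ as $\alpha\to0$.
\end{example}

\appendix
\section{Two volume estimates}\label{App}

We use the parameters \eqref{par}. Let $u\ge\rho$, and let $\xi$ be a standard
exponential variable. Put $v:=u-\xi$ if $\xi<u-\rho$; otherwise choose $v$
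uniformly in $(0,\rho)$, independently of the value of $\xi$. Then $v$ has the
density $g_u$ in \eqref{g}.

\begin{lemma}\label{LA}
Let $\varphi:(0,u)\to[0,\infty)$ be bounded and measurable, and put
\[
 \mu:=\E\varphi(v),\qquad
 V(r):=\Bigl|\Bigl\{(v_i)\in(0,u)^m:\sum_i\varphi(v_i)\le r\Bigr\}\Bigr|.
\]
\begin{enumerate}
\item[(i)] If $\mu\le1-\delta$ and $m$ exceeds an absolute constant, then
$V(m)\ge e^{m+\ell}$.
\item[(ii)] Fix $C>0$. Uniformly in $u$, $\varphi$ and $r$ such that
$u\ge\ell$, $\E(\varphi(v)-\xi)^2\le Cm^{-6/5}$ and $|r-m\mu|\le m^{1/4}$, we
have, as $m\to\infty$,
\[
 V(r)\ge(1-o(1))\,\frac{m^m}{m!}\,e^{r-m\mu}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take independent copies $(\xi_i,v_i)$ of $(\xi,v)$, $1\le i\le m$, and let
\[
 S:=\sum_i\xi_i,\qquad T:=\sum_i\varphi(v_i),\qquad Z:=-\sum_i\log g_u(v_i).
\]
Then
\begin{equation}\label{tilt}
 V(r)=\E\bigl[e^Z;\,T\le r\bigr].
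\end{equation}
Let $\psi_j$ be the density of $\xi_1+\dots+\xi_j$. By Stirling's formula,
$\max\psi_j=(2\pi j)^{-1/2}(1+O(1/j))$, and
\begin{equation}\label{psi}
 \psi_m(s)=\frac1{\sqrt{2\pi m}}\Bigl(1+O\Bigl(\frac{1+(s-m)^2}m\Bigr)\Bigr),
 \qquad|s-m|\le m^{1/3}.
\end{equation}

(i) The term $\xi_i+\log g_u(v_i)$ of $S-Z$ vanishes if $\xi_i<u-\rho$.
Conditioned on $\xi_i\ge u-\rho$, it is distributed as $\xi-1-\eta$. For
$\eta\le1/2$ we have
$\E e^{\eta(\xi-1-\eta)}=e^{-\eta-\eta^2}/(1-\eta)\le1$. Thus
$\E e^{\eta(S-Z)}\le1$, and with $b:=\log^3m$,
\begin{equation}\label{SZ}
 \P(S-Z>b)\le e^{-\eta b}=e^{-\ell}.
\end{equation}
Let $\cB:=\{m+2b\le S\le m+2b+1\}$. By \eqref{psi},
\[
 \P(\cB)=(2\pi m)^{-1/2}\bigl(1+O(b^2/m)\bigr),
\]
while $\P(\cB\mid\xi_1,v_1)\le\max\psi_{m-1}$. Therefore, for large $m$,
\[
 \E[T\mid\cB]\le m\mu\bigl(1+O(b^2/m)\bigr)
 \le m-\log^7m+O(\log^6m)\le m-1.
\]
Markov's inequality gives $\P(T\le m\mid\cB)\ge1/m$. By \eqref{SZ}, the event
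$\cB\cap\{T\le m\}\cap\{S-Z\le b\}$ has probability at least $m^{-2}$ for
large $m$. On this event $Z\ge m+b$, so \eqref{tilt} yields
$V(m)\ge m^{-2}e^{m+b}\ge e^{m+\ell}$.

(ii) Let $R:=T-S-m(\mu-1)$ and $s_0:=m+r-m\mu$, so that $T\le r$ if and only
if $S+R\le s_0$. Fix $0<\eps<1$, and let $I:=[s_0-1/\eps,\,s_0-\eps]$.

Write $R=R_1+R_2$, where $R_1$ collects the centred terms with $i\le m/2$ and
$R_2$ the others. Each $R_j$ has mean $0$ and variance $O(m^{-1/5})$. It is
independent of the sum of the $\xi_i$ in the other half, and that sum has
density $O(m^{-1/2})$. By Chebyshev's inequality,
\[
 \P(S\in I,\ R>\eps)\le\sum_{j=1}^2\P(S\in I,\ R_j>\eps/2)=o(m^{-1/2}).
\]
Furthermore, $\P(Z\ne S)\le me^{\rho-u}=o(m^{-1/2})$, since $u\ge\ell$. Hence,
by \eqref{tilt} and \eqref{psi},
\[
 V(r)\ge\int_Ie^s\psi_m(s)\dd s-o\bigl(e^{s_0}m^{-1/2}\bigr)
 =\bigl(e^{-\eps}-e^{-1/\eps}-o(1)\bigr)\frac{e^{s_0}}{\sqrt{2\pi m}}.
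\]
Since $\eps$ is arbitrary and $m^m/m!\sim e^m/\sqrt{2\pi m}$, the result
follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AY}
N. Alon \& R. Yuster,
The 123 theorem and its extensions.
\emph{J. Combin. Theory Ser. A} \textbf{72} (1995), 322--331.

\bibitem{BF}
P. C. Bellec \& T. Fritz,
On maximizing the probability of a linear inequality between iid random
variables. \texttt{arXiv}:2412.15179.

\bibitem{Blaschke}
W. Blaschke,
\"Uber affine Geometrie XI: L\"osung des ``Vierpunktproblems'' von Sylvester
aus der Theorie der geometrischen Wahrscheinlichkeiten.
\emph{Leipziger Berichte} \textbf{69} (1917).

\bibitem{CKNTW}
S. H. Chan, G. Kalai, B. Narayanan, N. Ter-Saakov \& M. White,
Unimodality for Radon partitions of random vectors.
\texttt{arXiv}:2507.01353.

\bibitem{David62}
H. T. David,
The sample mean among the moderate order statistics.
\emph{Ann. Math. Statist.} \textbf{33} (1962), 1160--1166.

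\bibitem{David63}
H. T. David,
The sample mean among the extreme normal order statistics.
\emph{Ann. Math. Statist.} \textbf{34} (1963), 33--55.

\bibitem{FNP}
F. Frick, A. Newman \& W. Pegden,
Youden's demon is Sylvester's problem.
\texttt{arXiv}:2407.02589.

\bibitem{JS}
S. Janson \& W. D. Smith,
Better-than-average uniform random variables and Eulerian numbers, or: How
many candidates should a voter approve?
\texttt{arXiv}:2403.02670.

\bibitem{KP}
Z. Kabluchko \& H. Panzo,
A refinement of the Sylvester problem: Probabilities of combinatorial types.
\texttt{arXiv}:2501.16166.

\bibitem{Kuch}
F. Kuchelmeister,
On the probability of linear separability through intrinsic volumes.
\texttt{arXiv}:2404.12889.

\end{thebibliography}

\end{document}
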